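# THE EXACT RANGE OF THE ARMIJO CONSTANT FOR RELAXING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian [Int. J. Pure Appl. Math., Vol. 83, No. 2] proved that nonmonotone Armijo algorithms based on a weighted arithmetic mean, a geometric mean or a median have only stationary limit points when the Armijo constant δ lies in (0,1). We keep their other hypotheses (Lipschitz gradient, compact level set, gradient related directions, step halving) and find the exact range of δ. An ordinary Armijo step is taken whenever the reference value equals the current value. For relaxing functions with a fixed *lag* L > 0, their theorem holds for δ > 0 if and only if δ ≤ 1 + L/2. For directions depending continuously on the iterate, it holds if and only if δ < 1 + L. For the two means with arbitrary Zhang–Hager weights, scaling δ with the lag gives stationarity of every limit point and an O(ε⁻²) iteration bound independent of the weights.

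**AMS Subject Classification:** 90C30, 65K05

**Key Words:** Armijo line search, nonmonotone line search, relaxing function, complexity, Newton's method

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is continuously differentiable. A line search method picks a descent direction $p_k$ at $x_k$ and sets

$$x_{k+1}=x_k+\lambda_kp_k. \tag{1.1}$$

In Armijo's method [2], $\lambda_k$ is the first of the numbers $\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$ for which

$$f(x_{k+1})<f(x_k)+\delta\lambda_k\nabla f(x_k)^Tp_k. \tag{1.2}$$

Here $\delta<1$ is indispensable, since otherwise (1.2) has no solution for convex $f$. To guarantee that the unit Newton step is accepted near a nondegenerate minimizer, one needs $\delta<1/2$ [3].

Nonmonotone methods use instead the inequality

$$f(x_{k+1})<R_k+\delta\lambda_k\nabla f(x_k)^Tp_k, \tag{1.3}$$

with $R_k\ge f(x_k)$ built from earlier function values. Grippo et al. [4] take a maximum of recent values, and Zhang and Hager [5] take a weighted average. Hendrata and Subramanian [1] call $R_k$ a *relaxing function*. Their main result, [1, Theorem 2.2], states that for $\delta\in(0,1)$ every limit point is stationary when $R_k$ is a weighted arithmetic mean, a weighted geometric mean or a median. For the means, their argument needs the weight of the newest value to stay away from zero. Without this restriction, the conclusion in [5] for nonconvex $f$ is only $\liminf\|\nabla f(x_k)\|=0$.

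A general framework for such rules is given in [6]. Iteration bounds of order $\varepsilon^{-2}$ appear in [7, 8], with constants that grow with the memory. More recent work weakens the smoothness assumptions and proves convergence of the iterates under the Kurdyka–Łojasiewicz property [9, 10, 11, 12]. These analyses either use a test that short steps would pass even without memory, or postulate a bound on the gradient in terms of the step. The rule closest in form to ours is that of Huang, Wan and Chen [13]. They impose an Armijo inequality on the averages themselves, but their restriction on its constant amounts to $\delta<1$ in (1.3). We know of no earlier analysis of (1.3) with $\delta>1$.

Yet (1.3) is solvable for *every* $\delta>0$ as soon as $R_k>f(x_k)$. Our purpose is to find how large $\delta$ may be, and to show what is gained by making it large. Section 2 gives necessary and sufficient conditions on $\delta$. Section 3 shows that no fixed $\delta<1$ removes the memory from the iteration bound for the arithmetic mean, whereas a constant scaled with the memory does so. It also shows that unit Newton steps survive well beyond $\delta=1/2$. Section 4 contains some comments.

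Norms are Euclidean. We abbreviate $f(x_k)$ and $\nabla f(x_k)$ to $f_k$ and $\nabla f_k$, and put

$$a_k=-\nabla f_k^Tp_k,\qquad d_k=\lambda_ka_k,\qquad u_k=f_k-f_{k+1},\qquad s_k=R_k-f_k .$$

Thus $d_k$ is the predicted decrease, $u_k$ the actual decrease and $s_k$ the *slack*. The symbol □ closes a proof.

## 2. Generalized Armijo Algorithm with a Large Constant

We work with two families of relaxing functions.

**1. Mean rules.** Let $\chi$ be concave and continuously differentiable on $(\gamma,\infty)$, where $\gamma\ge-\infty$, with $\chi'>0$. Given weights $\alpha_k\ge0$, put

$$R_0=f_0,\qquad \chi(R_{k+1})=\frac{\alpha_k\chi(R_k)+\chi(f_{k+1})}{1+\alpha_k}. \tag{2.1}$$

If $\alpha_k=\alpha$ for all $k$, the *lag* of the rule is $L=\alpha$.

**2. Window rules.** Let $\Phi:\mathbb R^M\to\mathbb R$ be nondecreasing in each variable, with $\Phi(ty_1+b,\dots,ty_M+b)=t\Phi(y)+b$ for $t>0$ and $b\in\mathbb R$. Put $R_k=f_k$ for $k<M-1$, and

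$$R_k=\max\{f_k,\ \Phi(f_k,f_{k-1},\dots,f_{k-M+1})\},\qquad k\ge M-1. \tag{2.2}$$

The *lag* of the rule is $L=\Phi(0,1,\dots,M-1)$.

### 2.1. Remarks

1. The choices $\chi(t)=t$ and $\chi(t)=\ln t$ give the functions $C(k)$ and $G(k)$ of [1]. The weights $\alpha_k=k+1$ give the ordinary means of $f_0,\dots,f_k$.

2. The median of [1] is a window rule with $L=(M-1)/2$. The $r$-th smallest of the last $M$ values has $L=r-1$, so the maximum has $L=M-1$. A moving average $\sum_{i<M}\beta_if_{k-i}$ has $L=\sum_i i\beta_i$. In these examples the lag is the average age of the reference value when $f_k$ decreases at a steady pace.

For a mean rule we write

$$\eta_k=\frac{\alpha_k}{1+\alpha_k},\qquad \hat s_k=\chi(R_k)-\chi(f_k),\qquad v_k=\chi(R_k)-\chi(R_{k+1}),$$

and we drop the index of $\eta_k$ when the weight is constant. The following properties are all that we shall need.

**Theorem 2.1.** *Suppose that $f_{k+1}<R_k$ for all $k$ and, for a mean rule, that $\inf f_k>\gamma$. Then $f_k\le R_k\le f_0$.*

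*(a) For a mean rule, $s_{k+1}>0$ if and only if $\alpha_k>0$, and*

$$s_{k+1}\le\eta_k(s_k+u_k),\qquad R_k-R_{k+1}\ge\frac{s_k+u_k}{1+\alpha_k}, \tag{2.3}$$

$$\hat s_{k+1}=\alpha_kv_k=\eta_k\{\chi(R_k)-\chi(f_{k+1})\}, \tag{2.4}$$

$$q\ge0,\ \ u_k\ge qs_k\ \Longrightarrow\ (1+\alpha_k)v_k\ge(1+q)\hat s_k. \tag{2.5}$$

*If the weight is constant, then also*

$$s_{k+1}=(\eta+o(1))(s_k+u_k). \tag{2.6}$$

*(b) For a window rule and $k\ge M-1$,*

$$0<m\le u_j\le m'\ \ (k-M<j<k)\ \Longrightarrow\ Lm\le s_k\le Lm'. \tag{2.7}$$

*Proof.* **Case 1. Mean rules.** By (2.1), $f_{k+1}\le R_{k+1}<R_k$, with equality exactly when $\alpha_k=0$. Concavity gives $R_{k+1}\le\eta_kR_k+(1-\eta_k)f_{k+1}$, which is (2.3). Identity (2.4) is a rearrangement of (2.1). If $u_k\ge qs_k$, then concavity, used twice, gives

$$\chi(f_k)-\chi(f_{k+1})\ge\chi'(f_k)u_k\ge q\chi'(f_k)s_k\ge q\hat s_k .$$

Adding $\hat s_k$ proves (2.5). For constant weight, (2.3) shows that $R_k$ and $f_k$ have a common limit in $(\gamma,\infty)$. Then (2.6) follows from (2.4) and the mean value theorem.

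**Case 2. Window rules.** We have $\Phi(b,\dots,b)=b$, so $\Phi$ lies between its smallest and its largest argument. Hence $L\ge0$, and $R_k\le f_0$ by induction. Under the hypothesis of (2.7), $f_k+im\le f_{k-i}\le f_k+im'$ for $0\le i<M$. Applying $\Phi$ gives the result. □

**Algorithm 2.1.** Assume the following.

(i) $D\subset\mathbb R^n$ is open and convex, $\nabla f$ is Lipschitz on $D$ with constant $K>0$, and $S=\{x\in D: f(x)\le f_0\}$ is compact. We write $f_{\min}=\min_Sf$. For a mean rule, $f_{\min}>\gamma$.

(ii) $\bar\lambda\in(0,1]$ and $\delta_k>0$, with $\delta_k<1$ whenever $s_k=0$.

(iii) The algorithm stops if $\nabla f_k=0$. Otherwise $x_{k+1}$ is given by (1.1), where $\lambda_k$ is the largest of the *trial steps* $2^{-j}\bar\lambda$, $j\ge0$, for which $x_{k+1}\in D$ and

$$\text{GAI}:\quad f_{k+1}<R_k+\delta_k\lambda_k\nabla f_k^Tp_k,\qquad\text{that is,}\quad s_k+u_k>\delta_kd_k. \tag{2.8}$$

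(iv) There are $c_1,c_2>0$ with $a_k\ge c_1\|\nabla f_k\|^2$ and $\|p_k\|\le c_2\|\nabla f_k\|$.

We say that the algorithm *uses the constant $\delta$* if $\delta_k=\delta$ when $s_k>0$, and $\delta_k=\delta_0$ when $s_k=0$, for a fixed $\delta_0\in(0,1)$. For a mean rule with positive weights, $\delta_0$ is used at $k=0$ only. Taking $\delta=\delta_0$ recovers the algorithm of [1].

From now on we consider runs that do not stop. Since $S$ is compact, all limit points are stationary if and only if $\nabla f_k\to0$.

Put $\kappa=Kc_2^2/(2c_1)$. By (i) and (iv), whenever $\lambda\ge0$ and $x_k+\lambda p_k\in D$,

$$|f(x_k+\lambda p_k)-f_k+\lambda a_k|\le\kappa\lambda^2a_k .\qquad\text{In particular,}\quad |u_k-d_k|\le\kappa\lambda_kd_k. \tag{2.9}$$

For $\lambda\le1/\kappa$, the ray from $x_k\in S$ therefore stays in $S$ as long as it stays in $D$. Since $S$ is a compact subset of $D$, this part of the ray cannot leave $D$. Consequently

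$$\lambda\le1/\kappa,\quad(\delta_k-1+\kappa\lambda)\lambda a_k<s_k\ \Longrightarrow\ \lambda\text{ satisfies GAI}. \tag{2.10}$$

By (ii), (2.10) applies to all small $\lambda>0$. So the algorithm is well defined, and $\{x_k\}\subset S$ because $f_{k+1}<R_k\le f_0$. Applying (2.10) to the rejected trial step $2\lambda_k$ gives

$$\lambda_k<\min\{\bar\lambda,1/(2\kappa)\}\ \Longrightarrow\ s_k\le(2\delta_k-2+4\kappa\lambda_k)\,d_k. \tag{2.11}$$

For a constant below one, (2.11) bounds $\lambda_k$ away from zero, and the classical proofs rest on this. For a constant above one it gives no such bound. We first isolate the only way in which the algorithm can then fail. The next lemma combines known devices: a quantitative form of the backward induction of [4] (compare [11, Proposition 5.1]), and an argument familiar from trust region methods [14].

**Lemma 2.2.** *Assume $\inf\delta_k/(1+\alpha_k)>0$ for a mean rule, and $\inf\delta_k>0$ for a window rule. Then either $\nabla f_k\to0$, or the run* jams*, meaning that $x_k$ converges to a nonstationary point and $\sum\lambda_k<\infty$.*

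*Proof.* We first show that $\sum d_k<\infty$. For a mean rule, (2.3) and (2.8) give $R_k-R_{k+1}\ge\delta_kd_k/(1+\alpha_k)$, which suffices.

For a window rule, let $F_k$ be the largest $f_j$ with $k-M<j\le k$ and $j\ge0$. Then $F_k\ge R_k$, and $F_k$ is nonincreasing. Put $\sigma_k=F_k-f_{k+1}$, so that $\sigma_k\ge\delta_kd_k$, and put $\Gamma=1+\kappa/\inf\delta_j$. By (2.9),

$$F_k-f_k=\sigma_k-u_k\le\sigma_k+\kappa d_k\le\Gamma\sigma_k,\qquad\text{so}\qquad\sigma_{k-1}\le F_{k-1}-F_k+\Gamma\sigma_k .$$

Choose $j$ with $k\le j<k+M$ and $f_{j+1}=F_{k+M}$. Iterating the last inequality gives

$$\sigma_k\le\Gamma^M(F_k-F_j+\sigma_j)=\Gamma^M(F_k-F_{k+M}).$$

The right side is summable, and hence so is $d_k$.

Now let $\bar x$ be a nonstationary limit point. Choose $r,\varepsilon>0$ with $\|\nabla f\|\ge\varepsilon$ on the ball of radius $r$ about $\bar x$. For $x_k$ in this ball, (iv) gives

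$$d_k\ge(c_1\varepsilon/c_2)\|x_{k+1}-x_k\|,\qquad d_k\ge c_1\varepsilon^2\lambda_k .$$

Take $k$ with $\|x_k-\bar x\|<r/2$ and $\sum_{j\ge k}d_j<c_1\varepsilon r/(2c_2)$. By induction all later iterates lie in the ball. The two inequalities then show that $x_k\to\bar x$ and $\sum\lambda_k<\infty$. □

We can now state the main result.

**Theorem 2.3.** (Sharp GAI Convergence Theorem) *Let $R_k$ be a mean rule with constant weight, or a window rule, with lag $L>0$. Let Algorithm 2.1 use the constant $\delta>0$.*

*(a) If $\delta\le1+L/2$, every limit point of $\{x_k\}$ is stationary.*

*(b) If $\delta<1+L$ and $p_k=p(x_k)$ for a continuous map $p$ on $S$, every limit point of $\{x_k\}$ is stationary.*

*(c) Both ranges are exact for each such rule and each $\bar\lambda,\delta_0$. If $\delta>1+L/2$, there is a run on a convex function of one variable, with $c_1=1$ and $c_2=2$, that converges to a nonstationary point. If $\delta\ge1+L$, there is such a run with $p_k=p(x_k)$ and $p$ continuous.*

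*Proof.* (a) By Lemma 2.2 it suffices to exclude jamming. Suppose the run jams. Since $2\delta_k-2\le L$, (2.9) and (2.11) give, for all large $k$,

$$u_k>0,\qquad u_k\ge\frac{1-\kappa\lambda_k}{L+4\kappa\lambda_k}\,s_k=\frac{1-\varepsilon_k}{L}\,s_k . \tag{2.12}$$

The equality defines $\varepsilon_k\in(0,1)$, and $\varepsilon_k=O(\lambda_k)$. Thus $\sum\varepsilon_k<\infty$, and the product of the factors $1-\varepsilon_k$ is positive.

**Case 1. Mean rules.** By (2.4) and (2.5), with $\eta=L/(1+L)$,

$$\hat s_{k+1}\ge\eta\Big(1+\frac{1-\varepsilon_k}{L}\Big)\hat s_k\ge(1-\varepsilon_k)\hat s_k .$$

Since $\hat s_k>0$ for $k\ge1$, it stays away from zero. So does $s_k\ge\hat s_k/\chi'(f_{\min})$, and by (2.12) so does $u_k$ for large $k$.

**Case 2. Window rules.** Here $M\ge2$, because $L>0$. Put $m_k=\min\{u_{k-1},\dots,u_{k-M+1}\}$, which is positive for large $k$. By (2.7) and (2.12), $u_k\ge(1-\varepsilon_k)m_k$. Hence $m_{k+1}\ge(1-\varepsilon_k)m_k$, and again $u_k$ stays above a positive constant.

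In both cases $f_k\to-\infty$, a contradiction.

(b) Suppose again that the run jams. Then $\lambda_k\to0$. By continuity and (iv), $a_k\to a>0$. By (2.9), $u_k=(a+o(1))\lambda_k$.

**Case 1. Mean rules.** By (2.6) and (2.8), $s_{k+1}\ge(\eta\delta-o(1))a\lambda_k$. The hypothesis $\delta<1+L$ is equivalent to $\eta\delta>\delta-1$. By (2.10), for large $k$ the trial step $\lambda_k$ satisfies GAI at iteration $k+1$. Thus $\lambda_{k+1}\ge\lambda_k$.

**Case 2. Window rules.** The number $\ell_k=\min\{\lambda_{k-1},\dots,\lambda_{k-M+1}\}$ is a trial step, and (2.7) gives $s_k\ge(L-o(1))a\ell_k$. Since $L>\delta-1$, (2.10) yields $\lambda_k\ge\ell_k$ for large $k$. Thus $\ell_{k+1}\ge\ell_k$.

Both conclusions contradict $\lambda_k\to0$.

(c) Define

$$H(x)=\begin{cases}(x^2+1)/2,&|x|\le1,\\ |x|,&|x|\ge1.\end{cases}$$

Let $f$ be $H$ plus a constant, chosen so that $f_{\min}>\gamma$ for a mean rule. Let $x_0=X>3$.

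While $x_k\ge3$ we shall use directions $p_k\in[-2,-1]$. All trial points then lie where $f'=1$. So $u_k=d_k=x_k-x_{k+1}$, and a trial step $\lambda$ satisfies GAI exactly when

$$(\delta_k-1)\lambda|p_k|<s_k. \tag{2.13}$$

In each construction we bound the sum of the $d_k$ taken from points $x_k\ge3$ by a quantity that is $o(X)$ as $X\to\infty$. For large $X$ the run then never leaves $[3,X]$, and it converges to a point where $f'=1$.

*First let $\delta>1+L/2$.* If $s_k=0$, take $p_k=-1$, so that $d_k=\bar\lambda$. Otherwise put $t=s_k/(\delta_k-1)$. If $t>2\bar\lambda$, again take $p_k=-1$. If $t\le2\bar\lambda$, choose $|p_k|\in(1,2]$ so that $t=2^{-j}\bar\lambda|p_k|$ for some $j\ge0$. Then (2.13) gives $d_k=t/2$. Thus, whenever $s_k>0$,

$$d_k\le\frac{s_k}{2\delta_k-2}. \tag{2.14}$$

For a mean rule, (2.3) now gives

$$s_1\le1,\qquad s_{k+1}\le\eta_k\,\frac{2\delta_k-1}{2\delta_k-2}\,s_k\quad(k\ge1). \tag{2.15}$$

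The factor is a constant smaller than one, because $L<2\delta-2$. For a window rule, (2.7) and (2.14) give

$$d_k\le\frac{L}{2\delta-2}\max\{d_{k-1},\dots,d_{k-M+1}\},\qquad k\ge M-1 .$$

In both cases $\sum d_k$ is bounded independently of $X$.

*Next let $\delta\ge1+L$, for a window rule.* Take $p(x)=-f'(x)$, so that $d_k=\lambda_k$. By (2.7) and (2.13), for $k\ge M-1$ the step $\lambda_k$ is strictly smaller than the largest of the preceding $M-1$ steps. Being a trial step, it is at most half as large. So $\sum d_k$ is again bounded independently of $X$.

*Finally let $\delta\ge1+L$, for a mean rule.* Take $p(x)=-(2-|x|/X)f'(x)$ on $S=[-X,X]$. For $k\ge1$ put $y_k=s_k/L-d_k$, which is positive by (2.13). By (2.3),

$$s_{k+1}/L\le d_k+\eta y_k<s_k/L. \tag{2.16}$$

Thus $s_k$ decreases while $|p_k|$ increases, and by (2.13) the steps $\lambda_k$, $k\ge1$, are nonincreasing. Also $y_k<s_1/L\le1$.

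If $\lambda_{k+1}=\lambda_k=\lambda$, then $d_{k+1}-d_k=\lambda d_k/X\ge\lambda^2/X$, and (2.16) gives $y_{k+1}\le\eta y_k-\lambda^2/X$. If the value $\lambda$ occurs $N+1$ times in succession, with $N\ge1$, it follows that $0<\eta^N-\lambda^2/X$. Summing over the trial steps $\lambda=2^{-j}\bar\lambda$, we get

$$\sum_{k\ge1}d_k\le\sum_\lambda2\lambda\Big(1+\frac{\ln(X/\lambda^2)}{\ln(1/\eta)}\Big)=O(\ln X).$$

This completes the proof. □

The same method treats variable weights, which need not be bounded.

**Theorem 2.4.** *Fix a mean rule with weights $\alpha_k>0$, and constants with $\delta_0\in(0,1)$, $\inf_{k\ge1}\delta_k>1$ and $\inf_k\delta_k/(1+\alpha_k)>0$. Then every run of Algorithm 2.1 has only stationary limit points if and only if*

$$\sum_{k\ge1}\frac{\Pi_k}{\delta_k}=\infty,\qquad\text{where}\quad\Pi_k=\prod_{j=1}^{k-1}\frac{\alpha_j}{1+\alpha_j}\cdot\frac{2\delta_j-1}{2\delta_j-2}. \tag{2.17}$$

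*Proof.* Suppose a run jams. As in (2.12), $u_k\ge(1-\varepsilon_k)s_k/(2\delta_k-2)$ for large $k$. Here $\varepsilon_k=O(\lambda_k)$, because $\inf_{k\ge1}\delta_k>1$. By (2.4) and (2.5),

$$\hat s_{k+1}\ge(1-\varepsilon_k)\frac{\Pi_{k+1}}{\Pi_k}\,\hat s_k .$$

Hence $s_k\ge c\,\Pi_k$ and $u_k\ge c\,\Pi_k/\delta_k$ for some $c>0$ and all large $k$. Since $f$ is bounded below on $S$, the series in (2.17) converges. By Lemma 2.2, condition (2.17) is therefore sufficient.

Conversely, suppose the series converges, and use the first construction in the proof of Theorem 2.3(c). By (2.14) and (2.15), $d_k\le\Pi_k/(2\delta_k-2)$ for $k\ge1$. This bound is summable and independent of $X$. For large $X$ the run converges to a nonstationary point. □

For example, take the ordinary arithmetic or geometric mean, so that $\alpha_k=k+1$, and let $\delta_k=1+t\alpha_k$ for $k\ge1$, with $t>0$. Then $\Pi_k$ has exact order $k^{1/(2t)-1}$, and (2.17) holds precisely when $t\le1/2$.

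## 3. Speed of Convergence

In this section we explain why a large constant is useful. Put $\alpha_{-1}=0$. The weights permitted by the averaging scheme of Zhang and Hager [5] are exactly those with

$$0\le\alpha_k\le\alpha_{k-1}+1. \tag{3.1}$$

A simple test problem shows what memory can cost when $\delta<1$.

**Example 3.1.** Fix $\delta_k=\delta\in(0,1)$, $\chi(t)=t$, $\bar\lambda=1$ and $\varepsilon\in(0,1)$. Let

$$f(\xi,\zeta)=\xi^2/2+\varepsilon^2H(\zeta/\varepsilon),\qquad x_0=(\varepsilon,1/\varepsilon).$$

Then $K=1$ and $f_0-f_{\min}=1$. With $b=2/(1-\delta)$, take

$$p_k=\Big(-2\xi_k,\ -\frac{b\varepsilon}{1+\alpha_{k-1}}\Big).$$

As long as the unit step keeps $\zeta\ge\varepsilon$, induction gives $|\xi_k|=\varepsilon$ and, for that step,

$$s_k+u_k=b\varepsilon^2>\delta(2+b)\varepsilon^2\ge\delta a_k .$$

So the unit step is accepted, and (iv) holds with $c_1=1$ and $c_2=2+b$. It follows that $\|\nabla f_k\|>\varepsilon$ for all $k\le N$ whenever

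$$\sum_{k<N}\frac1{1+\alpha_{k-1}}\le\frac{\varepsilon^{-2}-1}{b}.$$

For $\alpha_k=\min\{\alpha,k+1\}$, this allows $N\sim(1+\alpha)/(b\varepsilon^2)$ as $\varepsilon\to0$. For the ordinary mean, it allows $N$ to be exponential in $\varepsilon^{-2}$.

We now scale the constant with the current lag. For $\theta\in(0,1)$ put

$$L_k=\frac{\alpha_{k-1}}{\max\{1,\,1+\alpha_k-\alpha_{k-1}\}},\qquad\delta_k=\theta\Big(1+\frac{L_k}2\Big),\qquad\lambda_*=\min\Big\{\bar\lambda,\frac{1-\theta}{2\kappa}\Big\}. \tag{3.2}$$

Thus $L_k=\alpha$ where the weight is constant, and $L_k=k/2$ for the ordinary means. Computing $\delta_k$ requires no knowledge of $f$.

**Theorem 3.2.** *Let Algorithm 2.1 use a mean rule with weights satisfying (3.1), and the constants $\delta_k$ of (3.2). Then every limit point is stationary, and*

$$\sum_{k\ge0}\ \min_{j\le k}\|\nabla f_j\|^2\ \le\ A:=\frac{4}{\theta c_1\lambda_*}\cdot\frac{\chi(f_0)-\chi(f_{\min})}{\chi'(f_0)}. \tag{3.3}$$

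*In particular, $\|\nabla f_k\|\le\varepsilon$ for some $k\le A\varepsilon^{-2}$.*

*If moreover $\chi(t)=t$ and $\|\nabla f\|^2\ge2\mu(f-f_{\min})$ on $S$ for some $\mu>0$, then*

$$f_k-f_{\min}\le(f_0-f_{\min})\prod_{j<k}\Big(1-\frac1{1+\alpha_j+B}\Big),\qquad B=\frac4\theta\Big(\kappa+\frac1{2\mu c_1\lambda_*}\Big). \tag{3.4}$$

*Proof.* If $s_k=0$, then $\alpha_{k-1}=0$ and $\delta_k=\theta$, so (ii) holds. By (3.1), $L_k\ge\alpha_{k-1}/2$, and hence $\delta_k\ge\theta(1+\alpha_k)/4$. Then (2.3) and (2.8) give

$$v_k\ge\chi'(f_0)(R_k-R_{k+1})\ge\chi'(f_0)\,\theta d_k/4. \tag{3.5}$$

**Case 1. $\lambda_k\ge\lambda_*$.** By (3.5) and (iv), $v_k\ge\chi'(f_0)\theta c_1\lambda_*\|\nabla f_k\|^2/4$.

**Case 2. $\lambda_k<\lambda_*$.** Put $t=\kappa\lambda_k<(1-\theta)/2$. Then

$$(1-t)L_k-(2\delta_k-2+4t)=(1-\theta)(L_k+2)-t(L_k+4)>0 .$$

By (2.11) and (2.9),

$$0\le s_k<L_k(1-t)d_k\le L_ku_k .$$

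Thus $L_k>0$, $k\ge1$ and $u_k>0$. We apply (2.5) with $q=1/L_k$, and then (2.4):

$$(1+\alpha_k)v_k\ge\Big(1+\frac1{L_k}\Big)\alpha_{k-1}v_{k-1}\ge(1+\alpha_k)v_{k-1}.$$

So a short step always has $v_k\ge v_{k-1}$.

By induction, the two cases give

$$v_k\ge\tfrac14\chi'(f_0)\theta c_1\lambda_*\min_{j\le k}\|\nabla f_j\|^2$$

for all $k$. Since $\sum v_k\le\chi(f_0)-\chi(f_{\min})$, this proves (3.3). In turn (3.3) excludes jamming, and Lemma 2.2 gives $\nabla f_k\to0$.

To prove (3.4), put $e_k=f_k-f_{\min}$. We claim that $e_{k+1}\le Bv_k$. In Case 1, (2.9) and (3.5) give

$$e_{k+1}\le e_k+\kappa d_k\le\Big(\frac1{2\mu c_1\lambda_*}+\kappa\Big)d_k\le Bv_k .$$

In Case 2, induction gives $e_{k+1}<e_k\le Bv_{k-1}\le Bv_k$. Therefore

$$R_{k+1}-f_{\min}=\alpha_kv_k+e_{k+1}\le(\alpha_k+B)(R_k-R_{k+1}).$$

Rearranging, iterating and using $f_k\le R_k$ yields (3.4). □

For the arithmetic mean, $A$ is four times the constant $(f_0-f_{\min})/(\theta c_1\lambda_*)$ in the standard bound for the monotone Armijo method, whatever the weights. For the geometric mean, $f_0-f_{\min}$ is replaced by $f_0\ln(f_0/f_{\min})$.

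One might fear that a large constant rejects the unit Newton step. The next theorem shows that, when $L\ge4/3$, this step is eventually accepted for every $\delta<1+L/2$.

**Theorem 3.3.** *In the setting of Theorem 2.3, let $\bar\lambda=1$ and*

$$0<\delta<\min\Big\{1+\frac L2,\ \frac12+\frac{7L}8\Big\}. \tag{3.6}$$

*Let $x^*$ be a limit point near which $f$ is twice continuously differentiable, with $\nabla^2f(x^*)$ positive definite. Then $x_k\to x^*$. If also*

$$p_k=-\{\nabla^2f(x^*)\}^{-1}\nabla f_k+o(\|\nabla f_k\|),$$

*then $\lambda_k=1$ for all large $k$, and the convergence is Q-superlinear.*

*Proof.* By Theorem 2.3, $\nabla f_k\to0$, and so $x_{k+1}-x_k\to0$ by (iv). The set of limit points is therefore connected. Since $x^*$ is an isolated stationary point, $x_k\to x^*$.

Now put $e_k=f_k-f(x^*)$, which is positive for large $k$. We have $p_k=x^*-x_k+o(\|x_k-x^*\|)$. Integrating $\nabla f(x_k+\lambda p_k)^Tp_k$ gives, uniformly for $\lambda\in(0,1]$,

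$$f(x_k+\lambda p_k)=f_k-\lambda(2-\lambda+o(1))e_k,\qquad a_k=(2+o(1))e_k. \tag{3.7}$$

Thus for large $k$ we have $u_k>0$, and hence $s_k>0$ and $\delta_k=\delta$. A trial step $\lambda$ then satisfies GAI exactly when

$$s_k/e_k>\lambda(\lambda+2\delta-2+o(1)). \tag{3.8}$$

For $0<m\le1/2$ let $w(m)=2m+3m^2$, so that $w(m)\le(1-m)^{-2}-1$. From (3.7), uniformly in $m$,

$$\lambda_k\ge m\ \Longrightarrow\ u_k\ge(1-o(1))\,w(m)\,e_{k+1}. \tag{3.9}$$

Choose $L'\in(0,L)$ so that (3.6) still holds with $L'$ in place of $L$. We have

$$L'w(m)-2m(2m+2\delta-2)=m\,[\,2L'+4-4\delta+(3L'-4)m\,].$$

The bracket is affine in $m$ and is positive at $m=0$ and at $m=1/2$. So it has a positive lower bound on $[0,1/2]$. By (3.8), for all large $k$ and all $m\in\{1/2,1/4,\dots\}$,

$$s_k\ge L'w(m)e_k\ \Longrightarrow\ \lambda_k\ge2m. \tag{3.10}$$

**Case 1. Mean rules.** Put $z_k=s_k/e_k>0$. By (2.6) and $e_{k+1}<e_k$,

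$$z_{k+1}\ge(\eta-o(1))\,(z_k+u_k/e_{k+1}). \tag{3.11}$$

Suppose $k$ is large and $\lambda_k\le1/2$. Then (3.10) gives $z_k<L'w(\lambda_k)\le7L'/4$. By (3.9) and (3.11),

$$z_{k+1}\ge\big(\eta(1+1/L')-o(1)\big)z_k .$$

Since $\eta(1+1/L')>1$, this cannot continue forever. Hence $\lambda_k=1$ for arbitrarily large $k$. For such $k$, (3.7) gives $e_{k+1}=o(u_k)$. Then (3.11) and (3.10) force $\lambda_{k+1}=1$, and induction applies.

**Case 2. Window rules.** Let $m=\min\{1/2,\lambda_{k-1},\dots,\lambda_{k-M+1}\}$. The values $e_j$ eventually decrease, so (3.9) and (2.7) give $s_k\ge(L-o(1))w(m)e_k$. By (3.10), $\lambda_k\ge2m$ for large $k$. The smallest stepsize in the window therefore at least doubles every $M-1$ iterations until it equals one, and it then stays there.

Finally, $\lambda_k=1$ gives $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

The modified Newton direction of [1] equals the Newton direction near such a point $x^*$. So Theorem 3.3 applies to it whenever (iv) holds, and the convergence is quadratic if the Hessian is Lipschitz near $x^*$. Table 1 lists our ranges for several rules. The first two ranges in each row are exact, and the last is sufficient.

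| Relaxing function | Lag | All directions in (iv) | Continuous directions in (iv) | Unit steps |
|---|---|---|---|---|
| $C(k)$ or $G(k)$, $\alpha=1$ | 1 | $\delta\le3/2$ | $\delta<2$ | $\delta<11/8$ |
| $C(k)$ or $G(k)$, $\alpha=6$ | 6 | $\delta\le4$ | $\delta<7$ | $\delta<4$ |
| Median of 5 values | 2 | $\delta\le2$ | $\delta<3$ | $\delta<2$ |
| Median of 11 values | 5 | $\delta\le7/2$ | $\delta<6$ | $\delta<7/2$ |
| Maximum of 11 values | 10 | $\delta\le6$ | $\delta<11$ | $\delta<6$ |

Table 1: Admissible Armijo constants

## 4. Concluding Remarks

For the rules with fixed lag studied here, the lag alone determines how much decrease the line search may demand. When $\delta>1$, each step needs some slack, and the decrease it produces creates slack for later steps. The bound $1+L$ expresses the balance between the two. The smaller bound $1+L/2$ appears because varying the lengths of the directions can make every halving lose a full factor of two.

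Theorem 3.2 concerns mean rules only. Under a window rule the slack can become very small when an old value leaves the window, and we claim no uniform iteration bound for (2.8) with such a rule and $\delta>1$.

A second test supplies such a bound. Fix $\theta\in(0,1)$, and accept a step if it satisfies either (1.2) with constant $\theta$ or (1.3) with constant $\theta M$. Then $\lambda_k\ge\lambda_*$ by (2.9). Let $d=\min_{j<N}d_j$. Since $R_k$ is at most the largest of the last $M$ values, induction gives $f_k\le f_0-\theta kd$ for $k\le N$. Hence

$$N\min_{j<N}\|\nabla f_j\|^2\le\frac{f_0-f_{\min}}{\theta c_1\lambda_*}$$

for every window rule, including the median, and for every $M$.

Our results are theoretical guarantees. The effect of constants above one on typical test problems remains to be studied numerically.
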